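# The critical smoothness of smooth James-Stein thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth James-Stein thresholding function $(1-\lambda^\nu/\|Y\|^\nu)_+^\gamma Y$ carries an exponent $\gamma>1$ meant to help the Stein unbiased risk estimate (SURE) select $\lambda$. We ask how large $\gamma$ has to be. Consider $N$ independent Gaussian blocks of fixed size $Q$ and identity covariance, fix $1\le\nu\le\min(2,Q)$, and minimize SURE over $\lambda$ up to the universal threshold. In the worst case over all signals, the excess risk over the best deterministic threshold has exact order $N^{(3-2\gamma)/(5-2\gamma)}$ if $1<\gamma<3/2$, $\log^3N$ if $\gamma=3/2$, and $\log^2N$ if $\gamma>3/2$. The worst downward bias of the minimized SURE has the same order. The proof rests on a differential inequality that bounds the curvature of the risk uniformly in the signal.

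**Keywords:** excess optimism, James-Stein estimator, oracle inequality, phase transition, Stein unbiased risk estimate

## 1 Introduction

Stein (1981) gave an unbiased estimate of the risk of an almost differentiable estimator of a Gaussian mean. Donoho and Johnstone (1995) minimized it to select a soft threshold for $N$ observations, switching to the universal threshold when the data look sparse. Their procedure satisfies an oracle inequality of the form
$$E\|\hat\alpha-\alpha\|^2\le\inf_\lambda E\|\hat\alpha(\lambda)-\alpha\|^2+\text{remainder},$$
uniformly in $\alpha$, with a remainder of order $\sqrt N$ times a power of $\log N$. Cai and Zhou (2009) applied the positive part of the James and Stein (1961) rule to blocks, selected the block size as well, and obtained the remainder $N^{3/4}\log^{5/2}N$.

For both rules SURE jumps whenever the threshold crosses an observation. To remove the jumps, Sardy (n.d., 2012) raised the shrinkage factor to a power $\gamma>1$:
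$$\hat\alpha_n(\lambda)=\Big(1-\frac{\lambda^\nu}{\|Y_n\|^\nu}\Big)_+^\gamma Y_n. \tag{1}$$
He supported this choice with simulations and with a study of the total variation of SURE, and suggested $\gamma=1+2\log\nu$. Kulkarni et al. (2026) recently smoothed the SCAD rule for use with SURE.

Every $\gamma>1$ makes SURE continuous. Does the remainder in the oracle inequality depend on $\gamma$, and is there a value beyond which more smoothness is of no help?

We answer for fixed $Q$ and fixed $1\le\nu\le\min(2,Q)$, with $\lambda$ searched up to the universal threshold. The range covers the smooth versions of block soft thresholding for all $Q$ and of block James-Stein thresholding for $Q\ge2$. The best uniform remainder has order
$$r_N=\begin{cases}N^{(3-2\gamma)/(5-2\gamma)},&1<\gamma<3/2,\\ \log^3N,&\gamma=3/2,\\ \log^2N,&\gamma>3/2.\end{cases} \tag{2}$$
No sparsity pretest and no assumption on the signal are needed.

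General results on SURE do not give such remainders. Bellec and Zhang (2021) showed that selecting among Lipschitz estimators can cost order $\sqrt N$ in squared error. Tibshirani and Rosset (2019) bounded the remainder by the *excess optimism*, the downward bias of the minimized SURE. For soft thresholding they proved this bias nonnegative and left its size open. The fast rates of Ghosh et al. (2025) concern posterior mean and affine rules. The closest structural result is due to Mousavi, Maleki and Baraniuk (2018), who showed that the risk of scalar soft thresholding is bowl-shaped in the threshold. We need a quantitative counterpart for (1) that is uniform in the signal.

Section 2 fixes the notation. Section 3 studies the roughness of SURE and the shape of the risk. Section 4 states the oracle inequality and Section 5 the matching lower bound. The longer proofs are in the appendices.

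## 2 The smooth James-Stein estimator

We observe $Y_n=\alpha_n+z_n$, $n=1,\dots,N$, where the $z_n$ are independent $N_Q(0,I)$ and the $\alpha_n\in\mathbb R^Q$ are arbitrary. Throughout we assume
$$Q\ge1,\qquad 1\le\nu\le\min(2,Q),\qquad\gamma>1. \tag{3}$$
Positive constants $c,C$, and those implied by $\asymp$, depend only on $(Q,\nu,\gamma)$ and may change from line to line. Put
$$q=Q/2,\quad p=\nu/2,\quad T_n=\|Y_n\|^2/2,\quad\theta=\lambda^2/2=e^x,\quad L=\log N,$$
so that $1/2\le p\le\min(1,q)$. We index estimators by $x$ or $\lambda$ as convenient. Write $\mathrm{Loss}(x)=\sum_n\|\hat\alpha_n(x)-\alpha_n\|^2$ and $R(x)=E\,\mathrm{Loss}(x)$.

The shrinkage factor in (1) is $s(\log T_n-x)$, where $s(y)=(1-e^{-py})_+^\gamma$. Let $\kappa=s'$. These functions, and those built from them, vanish for $y\le0$. When their argument is omitted, it is $y=\log T_n-x$. For $y>0$,
$$\frac{\kappa'}{\kappa}=-p+\frac{(\gamma-1)p}{e^{py}-1},\qquad (s\kappa)'=-ps\kappa+(2-1/\gamma)\kappa^2. \tag{4}$$
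Thus $\kappa$ is a log-concave probability density, of order $y^{\gamma-1}$ at zero and $e^{-py}$ at infinity. Its hazard rate $\kappa/(1-s)$ increases from $0$ to $p$, so $1-s$ is log-concave too. Since $\nu\ge1$, we also have
$$\|\hat\alpha_n-Y_n\|=(1-s)\|Y_n\|\le\gamma\lambda. \tag{5}$$

## 3 Threshold selection

### 3.1 Stein unbiased risk estimate

Stein's formula gives $\mathrm{SURE}(x)=\sum_nU_n(x)$ with $U_n=2T_n(1-s)^2+4qs+4\kappa-2q$. Each $U_n$ is absolutely continuous in $x$, and
$$\partial_xU_n=4\{T_n(1-s)\kappa-q\kappa-\kappa'\}. \tag{6}$$
Let $\Lambda^2=2L+Q\log L-2\log\Gamma(q)$ be the squared universal threshold of Sardy (n.d.). Let $\hat\lambda$, or equivalently $\hat x$, be any measurable minimizer of SURE over $0\le\lambda\le\Lambda$. We study the regret and the excess optimism,
$$\mathrm{Reg}(\alpha)=E\,\mathrm{Loss}(\hat x)-\inf_{x\in\mathbb R}R(x),\qquad \mathrm{Opt}(\alpha)=E\{\mathrm{Loss}(\hat x)-\mathrm{SURE}(\hat x)\}.$$

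The roughness of SURE comes from the term $4\kappa$, whose increments are governed by the following integral.

**Property 1.** Define $\omega(\epsilon)=\epsilon^{2\gamma-1}$, $\epsilon^2\log(e/\epsilon)$ or $\epsilon^2$ according as $\gamma<3/2$, $\gamma=3/2$ or $\gamma>3/2$. For fixed $u_0>0$ and all $0<\epsilon\le1$,
$$\int_0^{u_0}\{u^{\gamma-1}-(u-\epsilon)_+^{\gamma-1}\}^2du\asymp\omega(\epsilon),$$
with constants that also depend on $u_0$.

**Proof:** The integrand is of order $u^{2\gamma-2}$ for $u\le2\epsilon$, and of order $\epsilon^2u^{2\gamma-4}$ beyond. ∎

Heuristically, one balances a risk increment $N\epsilon^2$ against a fluctuation $\sqrt{N\omega(\epsilon)}$, as in cusp estimation (Prakasa Rao, 1968) and cube root asymptotics (Kim and Pollard, 1990). This suggests the power of $N$ in (2). A uniform result must also exclude signals whose risk has competing minima, and must control how flat a minimum can be.

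### 3.2 Shape of the risk

By the Poisson representation of the noncentral chi-square law, the densities of the $T_n$ add up to $\sum_{K\ge0}\pi_Kt^{q+K-1}e^{-t}$, where
$$\pi_K=\sum_{n=1}^N\frac{e^{-\xi_n}\xi_n^K}{K!\,\Gamma(q+K)},\qquad\xi_n=\|\alpha_n\|^2/2.$$
Define
$$\langle h\rangle_K=\int_\theta^\infty h(\log t-x)\,t^{q+K-1}e^{-t}dt=\theta^{q+K}\int_0^\infty h(y)e^{(q+K)y-\theta e^y}dy.$$
For the functions used below, which are bounded, absolutely continuous and zero at the origin, integration by parts gives
$$\partial_x\langle h\rangle_K=(q+K)\langle h\rangle_K-\langle h\rangle_{K+1}=-\langle h'\rangle_K. \tag{7}$$

**Property 2.** Let $\psi=\kappa(1-s)$ and $\varphi=(q-p)s\kappa+(2-1/\gamma)\kappa^2$. Then
$$R'(x)=4\sum_K\pi_Kd_K,\qquad d_K=A_K-B_K,\quad A_K=K\langle\psi\rangle_K,\quad B_K=\langle\varphi\rangle_K.$$
For each $x$, the set $\{K:d_K<0\}$ is an initial segment of $\{0,1,\dots\}$ containing $0$.

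**Proof:** By (6), $R'=4\sum\pi_Kd_K$ with $d_K=\langle\kappa u\rangle_K$ and $u(y)=\theta e^y(1-s)-q-\kappa'/\kappa$. Applying (7) to $\psi$ gives $d_K=K\langle\psi\rangle_K-\langle qs\kappa+(s\kappa)'\rangle_K$, which is the stated formula by (4).

The function $u$ is increasing, because $\kappa$ is log-concave and its hazard rate is at most $p\le1$. The densities proportional to $\kappa\,t^{q+K-1}e^{-t}$ have monotone likelihood ratio in $K$. Hence $d_K/\langle\kappa\rangle_K$ increases with $K$. Finally $d_0=-B_0<0$. ∎

The curvature of the risk is measured by
$$G(x)=\sum_K\pi_K(K+1)\langle\kappa^2\rangle_K>0.$$

**Theorem 1.** Under (3), for all $N$, $\alpha$ and $x$,
$$R''(x)+C(1+\theta)|R'(x)|\ge c\,G(x). \tag{8}$$
The risk either decreases strictly on $\mathbb R$, or decreases strictly up to a single nondegenerate critical point and increases strictly afterwards.

**Proof:** See Appendix A.

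The same function $G$ also bounds the fluctuations of SURE, which is what makes (8) useful.

## 4 Oracle inequality

**Theorem 2.** Under (3), there are $C$ and $N_0$, depending only on $(Q,\nu,\gamma)$, such that for all $N\ge N_0$ and all $\alpha\in\mathbb R^{NQ}$,
$$E\|\hat\alpha(\hat\lambda)-\alpha\|^2\le\inf_{\lambda\ge0}E\|\hat\alpha(\lambda)-\alpha\|^2+Cr_N\qquad\text{and}\qquad\mathrm{Opt}(\alpha)\le Cr_N,$$
with $r_N$ given by (2).

**Proof:** See Appendix B.

For $Q\ge2$, the rule $\gamma=1+2\log\nu$ therefore has remainder $O(\log^2N)$ whenever $e^{1/4}<\nu\le2$.

The theorem also covers extreme sparsity. Suppose only $k$ blocks are nonzero. At $\lambda=\Lambda$ each of them has risk $O(L)$ by (5), and the null blocks have total risk $O(1)$, as shown at the end of Appendix B. For $\gamma>3/2$ the tuned estimator thus has risk $O(k\log N+\log^2N)$.

## 5 Lower bound

**Theorem 3.** Under (3), there is $c>0$ such that for every large $N$ some $\alpha$ with $\|\alpha_1\|=\dots=\|\alpha_N\|$ satisfies
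$$\mathrm{Opt}(\alpha)\ge\mathrm{Reg}(\alpha)\ge c\,r_N.$$
Consequently $\sup_\alpha\mathrm{Reg}(\alpha)\asymp\sup_\alpha\mathrm{Opt}(\alpha)\asymp r_N$.

**Proof:** See Appendix C.

The signals used in the proof differ between the three regimes. Their best threshold is constant for $\gamma<3/2$, equals $\sqrt{\log N}$ for $\gamma=3/2$, and is within $O(1)$ of $\sqrt{2\log N}$ for $\gamma>3/2$. In the last two cases the signal is dense and weak, and its risk is very flat around the minimum.

## 6 Conclusion

In the range (3), the smoothness exponent determines the order of the cost of selecting the threshold by SURE. The worst cost is polynomial below $\gamma=3/2$ and stays of order $\log^2N$ above it. The condition $\gamma>3/2$ is exactly square integrability of $\kappa'$, that is, of the second derivative of the thresholding function near the threshold.

The oracle in our results uses the same $(\nu,\gamma)$ as the estimator, so they do not compare oracle risks across values of $\gamma$. We have not treated $\nu>\min(2,Q)$, the joint selection of $(\lambda,\nu)$, or non-orthogonal designs.

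## A Shape of the risk

Put $\mu_K[h]=\langle h\rangle_{K+1}/\langle h\rangle_K$. This is the mean of $t$ under the law $P_K^h$ with density proportional to $h\,t^{q+K-1}e^{-t}$. By (7),
$$\ell_K[h]:=\partial_x\log\langle h\rangle_K=q+K-\mu_K[h]=E_K^h(-h'/h).$$
Each function in the table is asymptotic to a positive multiple of $y^{a-1}$ at zero and of $e^{-by}$ at infinity, and $-h'/h\to b$ at infinity. The first three are log-concave.

| $h$ | $\psi$ | $\kappa^2$ | $s\kappa$ | $\varphi$ |
|---|---|---|---|---|
| $a$ | $\gamma$ | $2\gamma-1$ | $2\gamma$ | $2\gamma-1$ |
| $b$ | $2p$ | $2p$ | $p$ | $p$ if $q>p$; $2p$ if $q=p$ |

**Lemma 1.** For these four functions:

1. For fixed $K$ and $\theta\to\infty$, $\langle h\rangle_K$ is asymptotic to a positive multiple of $\theta^{q+K-a}e^{-\theta}$, and $\mu_K[h]-\theta\to a$.
2. For fixed $K$ and $\theta\to0$, $\ell_K[h]\to\min(q+K,b)$.
3. If $K\to\infty$ with $\theta$ bounded above, then $\ell_K[h]\to b$.
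4. For all $K$ and $\theta$, $0\le\mu_K[h]-\theta\le K+C$ and $|\ell_K[h]|\le C(1+\theta)$. For the first three functions, $\ell_K[h]$ is nondecreasing in $K$ and at most $b$.

**Proof:** We have $h\le C\min(y^{a-1},e^{-by})$. Part 1 follows by substituting $t=\theta+v$ and using dominated convergence.

For part 2, if $q+K>b$, dominated convergence after division by $\theta^b$ gives $\mu_K[h]\to q+K-b$. Otherwise $\theta^{-b}\langle h\rangle_K\to\infty$ by Fatou's lemma. For any fixed $\eta>0$, the region $t>\eta$ contributes only $O(\theta^b)$ to $\langle h\rangle_K$ and $\langle h\rangle_{K+1}$. Hence $\mu_K[h]\to0$.

For part 3, fix $y_0$. The kernel $e^{(q+K)y-\theta e^y}$ eventually has logarithmic derivative at least $K/2$ on $[0,y_0+2]$. The contribution of $[0,y_0]$ to $\langle h+|h'|\rangle_K$ is then negligible against that of $[y_0+1,y_0+2]$ to $\langle h\rangle_K$. Since $y_0$ is arbitrary and $-h'/h\to b$, the claim follows.

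For part 4, if $h$ is log-concave then $-h'/h$ increases to $b$. Monotone likelihood ratio gives the last assertion. It implies $\mu_K[h]\le K+\mu_0[h]$, and $\mu_0[h]-\theta$ is bounded by parts 1 and 2 and continuity. This gives both bounds. They pass to $\varphi$, a nonnegative combination of $s\kappa$ and $\kappa^2$. ∎

**Proof of Theorem 1.** Write $\ell_K=\ell_K[\psi]$ and $m_K=A_K+B_K$. The ratio
$$w=\frac\varphi\psi=(q-p)\frac{s}{1-s}+(2-1/\gamma)\frac{\kappa}{1-s}$$
is increasing and nonconstant, with $w(0+)=0$. Therefore
$$g_K:=\ell_K-\ell_K[\varphi]=\mu_K[\varphi]-\mu_K[\psi]>0,\qquad d_K'=\ell_Kd_K+g_KB_K. \tag{9}$$
The series for $R'$ can be differentiated termwise, since $|d_K|+|d_K'|\le C(1+\theta)(K+1)\Gamma(q+K)$. As $\psi\ge\kappa^2$ and $\varphi\ge\kappa^2$, we have $G\le\sum\pi_Km_K$. So (8) follows if for each $x$ we find $\ell$ with $|\ell|\le C(1+\theta)$ and
$$\sum_K\pi_K(d_K'-\ell d_K)\ge c\sum_K\pi_Km_K. \tag{10}$$

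*Step 1: large thresholds.* Since $w(0+)=0$ and $w\le Ce^{py}$, we have $w\le1/4+C(e^y-1)$. By Lemma 1(4),
$$B_K/\langle\psi\rangle_K=E_K^\psi w\le1/4+C(K+1)/\theta.$$
Hence there is $\theta_1\ge2$ such that
$$B_K\le A_K/2\qquad\text{for all }K\ge1,\ \theta\ge\theta_1. \tag{11}$$

*Step 2: a uniform gap.* Let $\theta_0=0$ if $q>p$. If $q=p$, let $\theta_0>0$ be the constant chosen in Step 4, which does not use Steps 2 and 3. We claim that for some $c_0>0$,
$$g_K\ge2c_0\qquad\text{whenever }\theta>\theta_0\text{ and }B_K>A_K/2.$$
Otherwise $g_K\to0$ along a sequence of such pairs $(K,\theta)$. We may assume that $K$ is constant or tends to infinity.

Suppose $K$ is constant. Then $g_K$ is positive and continuous in $\theta$, and tends to $\gamma-1>0$ as $\theta\to\infty$. If $q>p$, it tends to $\min(q+K,2p)-p>0$ as $\theta\to0$. So this case is impossible.

Suppose $K\to\infty$. Then $\theta<\theta_1$ by (11). Also $E_K^\psi w>K/2$, so $w$ is unbounded and $q>p$. Lemma 1(3) now gives $g_K\to p$, again a contradiction.

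*Step 3: proof of (10) for $\theta>\theta_0$.* Let $\ell^*=\sup\{\ell_K:d_K<0\}\in[\ell_0,2p]$. By Property 2 and the monotonicity of $\ell_K$, we have $(\ell_K-\ell^*)d_K\ge0$ for every $K$. With $\ell=\ell^*-c_0$, (9) gives
$$d_K'-\ell d_K\ge c_0(A_K-B_K)+g_KB_K\ge c_0m_K/3.$$
The last inequality is immediate if $B_K\le A_K/2$, and follows from Step 2 otherwise.

*Step 4: proof of (10) for $q=p$ and small $\theta$.* Here $p\in\{1/2,1\}$ and $w\le(2-1/\gamma)p$, so $d_K\ge cm_K$ for $K\ge2p$. By Lemma 1(2), $\ell_0\le5p/4$ and $\ell_1\ge7p/4$ for small $\theta$. With $\ell=3p/2$, (9) gives $d_K'-\ell d_K\ge cm_K$ for $K=0$ and for $K\ge2p$.

Only the term $K=1$ with $p=q=1$ remains. It is at least $-C\pi_1m_1$. Direct integration gives
$$m_1\le C\theta^2\log(1/\theta),\qquad m_0\ge c\theta,\qquad m_2\ge c\theta^2.$$
By Cauchy-Schwarz, $\pi_1^2\le C\pi_0\pi_2$. Hence $\pi_1m_1\le C\sqrt\theta\log(1/\theta)(\pi_0m_0+\pi_2m_2)$. This is absorbed by the other terms for $\theta\le\theta_0$, if $\theta_0$ is small enough. Inequality (8) is proved.

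*Step 5: monotonicity.* By (8), $R''>0$ at every zero of $R'$, so there is at most one zero. For $\theta\le1$ we have $B_0\ge c\theta^p$, by integrating over $t\in[2,3]$ if $q>p$ and over $t\in[2\theta,3\theta]$ if $q=p$. Since $\psi\le Ce^{-3py/2}$, we have $\sum\pi_KA_K=O(\theta^{3p/2})$ for fixed $\alpha$. Thus $R'<0$ near $-\infty$, which completes the proof. ∎

**Lemma 2.** For all $x$,
$$|G'|\le C(1+\theta)G,\qquad\sum_nE\{\kappa^2(1+T_n-\theta)\}\le CG. \tag{12}$$
If $R'(x)\le0$, then $G\le CNe^{-\theta/2}$. If in addition $\theta\ge\theta_1$, then $G\le4\pi_0B_0$.

**Proof:** Lemma 1(4) with $h=\kappa^2$ gives (12). If $R'\le0$ and $\theta\ge\theta_1$, then (11) yields
$$\sum_{K\ge1}\pi_Km_K\le3\sum_{K\ge1}\pi_Kd_K\le3\pi_0B_0.$$
So $G\le4\pi_0B_0\le CNe^{-\theta/2}$. If $\theta<\theta_1$, the bound $\kappa^2\le C\min(1,\theta/t)$ gives $(K+1)\langle\kappa^2\rangle_K\le C\,\Gamma(q+K)$, and so $G\le CN$. ∎

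## B Oracle inequality

We combine Theorem 1 with the standard localization and peeling method for M-estimators (van der Vaart and Wellner, 1996, Chapter 3.2).

Restrict $x$ to $x\le x_\Lambda=\log(\Lambda^2/2)$, so that $1+\theta\le CL$. Let $x_*$ minimize $R$ on this range. It is finite by Theorem 1, and $R'(x_*)\le0$. Put
$$\theta_*=e^{x_*},\qquad G_*=G(x_*),\qquad\Delta(x)=R(x)-R(x_*),\qquad r=r_N.$$

### B.1 Growth of the risk

Let $\tau=x+e^x$, so that $d\tau=(1+\theta)dx$. Call an interval *short* if its length in $\tau$ is at most one, and *long* otherwise. By (12), $G$ and $1+\theta$ vary by bounded factors on a short interval. We write $|J|$ for length in $x$.

Inequality (8) gives $(e^{C\tau}R')'\ge ce^{C\tau}G$ to the right of $x_*$, and $(e^{-C\tau}R')'\ge ce^{-C\tau}G$ to the left. Integrate from $x$ towards $x_*$, stopping at $x_*$ or after one unit of $\tau$. Using the sign of $R'$ at the stopping point, we get
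$$|R'(x)|\ge cG(x)\min\{|x-x_*|,(1+\theta)^{-1}\}.$$
A second integration, over the interval $J$ between $x_*$ and $x$, gives
$$\Delta(x)\ge cG_*|J|^2\quad(J\text{ short}),\qquad\Delta(x)\ge c\int_J\frac{G}{1+\theta}\ge\frac cL\int_JG\quad(J\text{ long}). \tag{13}$$
For the first unit of $\tau$ in the long case, we used that both $\int G\,|x-x_*|$ and $\int G/(1+\theta)$ are of order $G_*/(1+\theta_*)^2$ there.

### B.2 Total variations

Let $J=[x_1,x_2]$ have $x_*$ as an endpoint, and suppose $\Delta\le\delta$ on $J$, with $\delta\ge1$. Put $\chi(y)=\kappa(y)(1+1/y)$ and
$$P_n=\|Y_n\|\int_J\kappa\,dx=\|\hat\alpha_n(x_1)-\hat\alpha_n(x_2)\|\le\gamma\Lambda,\qquad V_n=\int_J\chi\,dx\le C.$$
By (4), (5) and (6), the total variations on $J$ satisfy
$$\mathrm{TV}(U_n)\le C(\sqrt L\,P_n+V_n)\le CL,\qquad\mathrm{TV}(\|\hat\alpha_n-\alpha_n\|^2)\le2W(\delta)P_n, \tag{14}$$
where $W(\delta)=\max_n\sup_{\Delta(x)\le\delta}\|\hat\alpha_n(x)-\alpha_n\|$.

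**Lemma 3.** We have $\sum_nEP_n^2\le CL\delta$ and $\sum_nEV_n^2\le C(r\delta+r^{3/2}\delta^{1/2})$.

**Proof for long $J$:** Every interval $I\subset[0,1]$ satisfies $|I|^2\le6\int_Iu(1-u)du$. Comparing behaviours at zero and infinity shows that $s(1-s)\le C\kappa(1-e^{-y})$. Therefore
$$P_n^2\le12\int_JT_n\kappa s(1-s)\,dx\le C\int_J\kappa^2(T_n-\theta)\,dx.$$
By (12) and (13), $\sum EP_n^2\le C\int_JG\le CL\delta$.

As $x$ ranges over $J$, $y$ ranges over an interval $[y_-,y_+]$. If $y_+\le2$, then $V_n\le C\kappa(y_+)$. If $y_-\ge1$, then $V_n\le C\kappa(y_-)$. Otherwise the interval contains $[1,2]$, and $\int_J\kappa^2dx\ge c$. In all cases
$$V_n^2\le C\Big\{\kappa^2(y_+)+\kappa^2(y_-)+\int_J\kappa^2dx\Big\}.$$
Since $J$ is long, $G(x_i)\le CL\int_JG$ for $i=1,2$. So $\sum EV_n^2\le CL\int_JG\le CL^2\delta\le Cr\delta$.

**Proof for short $J$:** Let $\theta=e^{x_1}$, $y=\log T_n-x_1$, $y_1=1/(1+\theta)$ and $\epsilon=|J|/y_1\le1$. By (4), $\kappa(y')\le e^p\kappa(y)$ for $y-1\le y'\le y$. Hence
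$$P_n^2\le C|J|^2T_n\kappa^2(y)\le C|J|^2(1+\theta)(1+T_n-\theta)\kappa^2(y).$$
By (12) and (13), $\sum EP_n^2\le CLG_*|J|^2\le CL\delta$.

If $y\ge2y_1$, then $V_n\le C\epsilon\kappa(y)$. This region contributes at most $C\epsilon^2G_*$ to $\sum EV_n^2$. If $0<y<2y_1$, then $V_n\le C\{y^{\gamma-1}-(y-|J|)_+^{\gamma-1}\}$. The densities of $y$ add up over $n$ to
$$f(y)=\sum_K\pi_K(\theta e^y)^{q+K}e^{-\theta e^y}, \tag{15}$$
and $(\log f)'\ge-e^3/y_1$ on $[0,3y_1]$. Consequently
$$\sup_{[0,2y_1]}f\le C\inf_{[2y_1,3y_1]}f\le Cy_1^{1-2\gamma}\int\kappa^2f\le Cy_1^{1-2\gamma}G_*.$$
Substituting $y=uy_1$ and using Property 1 and (13), we obtain
$$\sum_nEV_n^2\le CG_*\omega(\epsilon),\qquad\epsilon^2\le C(1+\theta_*)^2\delta/G_*.$$
Recall from Lemma 2 that $G_*\le CNe^{-\theta_*/2}$.

- If $\gamma>3/2$, then $G_*\omega(\epsilon)\le CL^2\delta$.
- If $\gamma=3/2$, then $G_*\omega(\epsilon)$ is at most $CL^3\delta$ for $\epsilon\ge1/N$, and at most $C$ for $\epsilon<1/N$.
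- If $\gamma<3/2$, put $H=\gamma-1/2\in(1/2,1)$. Then
$$G_*\omega(\epsilon)\le CG_*^{1-H}(1+\theta_*)^{2H}\delta^H\le CN^{1-H}\delta^H=Cr^2(\delta/r)^H.$$

Each bound is at most $C(r\delta+r^{3/2}\delta^{1/2})$. ∎

### B.3 Maximal inequality and peeling

**Lemma 4.** Let $f_n$ be independent random absolutely continuous functions on $J$ that vanish at $x_*$, with total variations $F_n$ having finite fourth moments. Then
$$E\sup_J\Big|\sum_n(f_n-Ef_n)\Big|^4\le CE\Big(\sum_nF_n^2\Big)^2.$$

**Proof:** By symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6), the left side is at most $16E\sup_J|\sum\zeta_nf_n|^4$, where the $\zeta_n$ are independent random signs. Given the $f_n$, this process is sub-Gaussian for the metric $d$ defined by
$$d(x,x')^2=\sum_n\{f_n(x)-f_n(x')\}^2\le|\Phi(x)-\Phi(x')|,\qquad\Phi(x)=\sum_nF_n\int_{x_1}^x|f_n'|.$$
The function $\Phi$ increases from $0$ to $D^2=\sum F_n^2$. So $J$ is covered by $1+u^{-2}$ balls of radius $uD$. Dudley's entropy bound (ibid., Corollary 2.2.5) shows that the conditional sub-Gaussian norm of the supremum is at most $CD\int_0^1\sqrt{\log(2+u^{-2})}\,du\le CD$. ∎

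Define the centred processes
$$Z(x)=\mathrm{SURE}(x)-\mathrm{SURE}(x_*)-\Delta(x),\qquad\tilde Z(x)=\mathrm{Loss}(x)-\mathrm{Loss}(x_*)-\Delta(x).$$
Let $M(\delta)$ and $\tilde M(\delta)$ be the suprema of $|Z|$ and $|\tilde Z|$ over $\{\Delta\le\delta\}$. By Theorem 1 this set consists of at most two intervals with endpoint $x_*$. An unbounded interval is handled by monotone convergence, and $\lambda=0$ by continuity.

We use Rosenthal's inequality in the following form: independent variables $0\le X_n\le B$ satisfy $\|\sum X_n\|_{L^4}\le C(\sum EX_n+B)$. With (14), Lemmas 3 and 4, and Cauchy-Schwarz for the factor $W$, it gives for $\delta\ge1$
$$EM(\delta)^4\le C(r^2\delta^2+r^3\delta),\qquad E\tilde M(\delta)^4\le C\|W(\delta)\|_{L^8}^4L^2\delta^2\le CL^4\delta^2. \tag{16}$$
The last step uses $W\le\gamma\Lambda+\max_n\|z_n\|$.

For any $\rho\ge1$, splitting into the shells $2^{j-1}\rho<\Delta\le2^j\rho$ gives
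$$E\sup_x(|Z|-\Delta/4)\le EM(\rho)+\sum_{j\ge1}E\{M(2^j\rho)-2^j\rho/8\}_+\le EM(\rho)+C\sum_{j\ge1}\frac{EM(2^j\rho)^4}{(2^j\rho)^3}. \tag{17}$$
The same holds for $\tilde Z$. Taking $\rho=r$ for $Z$ and $\rho=L^2$ for $\tilde Z$ yields
$$E\sup_x(|Z|-\Delta/4)\le Cr,\qquad E\sup_x(|\tilde Z|-\Delta/4)\le CL^2. \tag{18}$$

**Proof of Theorem 2.** SURE is unbiased at $x_*$, and $Z(\hat x)+\Delta(\hat x)\le0$. Hence
$$\mathrm{Opt}(\alpha)=E(\tilde Z-Z)(\hat x)\le E(\tilde Z-2Z-\Delta)(\hat x)\le Cr$$
by (18). As observed by Tibshirani and Rosset (2019), $E\,\mathrm{SURE}(\hat x)\le R(x_*)$, so
$$E\,\mathrm{Loss}(\hat x)-R(x_*)\le\mathrm{Opt}(\alpha). \tag{19}$$

It remains to compare with thresholds above $\Lambda$. Let $R_0$ be the risk at $\alpha=0$. For large $N$ and $x\ge x_\Lambda$, (11) gives $R'\ge4\pi_0d_0\ge R_0'$. Thus $R(x)\ge R(x_\Lambda)-R_0(x_\Lambda)\ge R(x_*)-R_0(x_\Lambda)$. Finally,
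$$R_0(x_\Lambda)\le NE\{\|z_1\|^2;\|z_1\|>\Lambda\}\le CN\Lambda^Qe^{-\Lambda^2/2}\le C.\qquad∎$$

## C Lower bound

*Step 1: the signal.* Let $\theta_*$ be a large constant if $\gamma<3/2$, let $\theta_*=L/2$ if $\gamma=3/2$, and let $\theta_*=L-\sqrt L$ if $\gamma>3/2$. In each case $\theta_*\ge\theta_1$ for large $N$. Put $x_*=\log\theta_*$ and $y_1=1/(1+\theta_*)$. Then $x_*+y_1\le x_\Lambda$ for large $N$.

Take all $\xi_n$ equal to a number $\xi>0$. At $x_*$ we have $d_0<0$, and $d_K\ge A_K/2>0$ for $K\ge1$ by (11). So some $\xi$ makes $\sum_K\xi^Kd_K/\{K!\,\Gamma(q+K)\}$ vanish, and hence $R'(x_*)=0$. By Theorem 1, $x_*$ is then the global minimizer of $R$, and the notation of Appendix B applies.

At $x_*$ we have $\pi_1A_1\le2\pi_0B_0$. Lemma 1(1) gives $\xi\le C\theta_*^{-\gamma}$. In particular $\xi\theta_*\le C$ and $\pi_0\asymp N$. Since $\pi_0\langle\kappa^2\rangle_0\le G_*\le4\pi_0B_0$,
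$$G_*\asymp N\theta_*^{q+1-2\gamma}e^{-\theta_*}. \tag{20}$$
By Markov's inequality, $P(T_n>\theta_*)\le(q+\xi)/\theta_*\le1/2$ once $\theta_*$ is large enough.

*Step 2: the risk is flat.* Consider $x\in[x_*,x_*+y_1]$. By (9),
$$R''-\ell_0R'=4\sum_K\pi_K\{(\ell_K-\ell_0)d_K+g_KB_K\}.$$
We have $0\le\ell_K-\ell_0\le K$, because $\mu_K[\psi]$ increases with $K$. Also $g_K\le K+C$ by Lemma 1(4). By (11), the right side is therefore at most $C(\pi_0B_0+\sum_{K\ge1}K^2\pi_K\langle\psi\rangle_K)$. Moreover
$$\frac{\pi_{K+1}\langle\psi\rangle_{K+1}}{\pi_K\langle\psi\rangle_K}=\frac{\xi\mu_K[\psi]}{(K+1)(q+K)}\le\frac C{K+1}.$$
So the right side is at most $C(\pi_0B_0+\pi_1A_1)$. This is at most $CG_*$ at $x_*$, and by Lemma 1(4) it varies by a bounded factor on the interval. Since $\ell_0\le2$ and $R'\ge0$, we get $R''\le2R'+CG_*$. Gronwall's inequality yields
$$\Delta(x_*+\epsilon y_1)\le CG_*\epsilon^2y_1^2\qquad(0<\epsilon\le1). \tag{21}$$

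*Step 3: SURE fluctuates.* Let $X_n=U_n(x_*+\epsilon y_1)-U_n(x_*)$ and $y=\log T_n-x_*$. Put $u_0=\min\{1,(\gamma-1)/(4e)\}$. If $0<y'\le y\le u_0y_1$, then (4) shows that the brace in (6), evaluated at $y'$, is at most
$$\kappa(y')\Big\{e\theta_*-\frac{\gamma-1}{2y'}\Big\}\le-c\,(y')^{\gamma-2}.$$
Hence $|X_n|\ge c\{y^{\gamma-1}-(y-\epsilon y_1)_+^{\gamma-1}\}$ for $0<y\le u_0y_1$. On this range (15) and (20) give
$$f(y)\ge cN\theta_*^qe^{-\theta_*}\ge cG_*y_1^{1-2\gamma}.$$
By Property 1, $\sum EX_n^2\ge cG_*\omega(\epsilon)$. Since $P(X_n\ne0)\le1/2$, Cauchy-Schwarz gives $(EX_n)^2\le EX_n^2/2$. Thus $Z_1=Z(x_*+\epsilon y_1)$ has variance $\sigma^2\ge cG_*\omega(\epsilon)$.

Choose $\epsilon^2=\beta r/(G_*y_1^2)$, where $\beta\in(0,1)$ is fixed below. By (20), $\epsilon\to0$ in all three cases, and $\log(e/\epsilon)\ge cL$ when $\gamma=3/2$. Substitution gives, for large $N$ and with constants independent of $\beta$,
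$$\Delta(x_*+\epsilon y_1)\le C\beta r,\qquad\sigma^2\ge c\beta r^2.$$
Fix $\beta$ so small that $\Delta(x_*+\epsilon y_1)\le\sigma/16$.

As in (14), $|X_n|\le CL$. Hence $EZ_1^4\le3\sigma^4+CL^2\sigma^2\le4\sigma^4$ for large $N$. Hölder's inequality gives $E|Z_1|\ge\sigma/2$, so the negative part of $Z_1$ has mean at least $\sigma/4$. The Paley-Zygmund inequality then gives $P(Z_1\le-\sigma/8)\ge1/64$.

*Step 4: the selected threshold is displaced.* On the event $Z_1\le-\sigma/8$,
$$Z(\hat x)\le\mathrm{SURE}(\hat x)-\mathrm{SURE}(x_*)\le-\sigma/16\le-c_1r$$
for a constant $c_1>0$. For any $\beta'\in(0,1)$, this forces either $\Delta(\hat x)>\beta'r$ or $M(\beta'r)\ge c_1r$. By (16), the second alternative has probability at most $C\beta'/c_1^4$ for large $N$. Fix $\beta'$ so that this is at most $1/128$. Then
$$E\Delta(\hat x)\ge\beta'r/128. \tag{22}$$

*Step 5: from risk to loss.* The threshold and the estimate use the same data, so a correction term remains:
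$$\mathrm{Reg}(\alpha)=E(\Delta+\tilde Z)(\hat x)\ge\tfrac34E\Delta(\hat x)-E\sup_x(|\tilde Z|-\Delta/4).$$
If $\gamma\le3/2$, the last term is $O(L^2)=o(r)$ by (18).

Let $\gamma>3/2$. By (13), the set $\{\Delta\le\delta_0\}$ lies within one unit of $\tau$ from $x_*$ when $\delta_0=cG_*/L^2$. By (20), $\delta_0$ eventually exceeds every power of $L$. On this set $\lambda\ge\sqrt{2L}-C$. Since $s\le\nu(1-\lambda/\|Y_n\|)_+$ and $\|\alpha_n\|\le C$,
$$W(\delta_0)\le C+\nu\big(\max_n\|z_n\|-\sqrt{2L}\big)_+.$$
Gaussian concentration and a union bound give $P(\max_n\|z_n\|>\sqrt Q+\sqrt{2L}+u)\le e^{-u^2/2}$ for $u\ge0$. So $\|W(\delta_0)\|_{L^8}\le C$.

By (16), $E\tilde M(\delta)^4$ is thus at most $CL^2\delta^2$ for $1\le\delta\le\delta_0$, and at most $CL^4\delta^2$ beyond. Applying (17) to $\tilde Z$ with $\rho=L$ gives
$$E\sup_x(|\tilde Z|-\Delta/4)\le CL+CL^4/\delta_0=o(r).$$
In all three cases (22) now gives $\mathrm{Reg}(\alpha)\ge cr$ for large $N$. Since $x_*$ is the global minimizer of $R$, (19) gives $\mathrm{Opt}(\alpha)\ge\mathrm{Reg}(\alpha)$. ∎

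## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Annals of Statistics* 37, 569–595.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association* 90, 1200–1224.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* 1, 361–379.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Kulkarni, R., Pinheiro, A., Vidakovic, B. and Atto, A. M. (2026). Smooth SCAD: a raised cosine SCAD type thresholding rule for wavelet denoising. arXiv:2601.11461.

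Mousavi, A., Maleki, A. and Baraniuk, R. G. (2018). Consistent parameter estimation for LASSO and approximate message passing. *Annals of Statistics* 46, 119–148.

Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Annals of Mathematical Statistics* 39, 76–87.

Sardy, S. (n.d.). Generalized and smooth James-Stein model selection. Archive ouverte, University of Geneva, unige:12040.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association* 107, 800–813.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association* 114, 697–712.

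van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
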